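# HOW MUCH CAN BIAS CORRECTION GAIN AT A MONOTONE BOUNDARY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias corrections for the free disposal hull (FDH) are usually justified at one fixed, smooth boundary. We study what correction can achieve when only monotonicity is assumed. The data form a Poisson process in $[0,1]^d$, with unknown intensity between $n$ and $Bn$ below the boundary, and loss is the volume of the symmetric difference. A damped jackknife has smaller risk than the FDH for all $n$ and $d$, at every boundary enclosing positive volume. If $d=2$ or $3$, it removes a fixed proportion of the risk at all boundaries simultaneously, up to an error $n^{-1}(\log n)^{d-1}$. If $d\ge4$, no estimator does so, even up to an error $o(n^{-1/d})$. Worst-case gains, on the other hand, grow with dimension. For fixed $B$ and $n\ge C^d$, with $C$ an absolute constant, the minimax risk is of order $d^{-1/2}n^{-1/d}$ uniformly in $d$, whereas the maximal risk of the FDH is of order $\min(1,d^{1/2}n^{-1/d})$. Finally, for concave boundaries, with constant intensity and outputs unbounded below, the jackknife removes a fixed proportion of the pointwise risk of data envelopment analysis in each dimension.

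*Key words and phrases.* Admissibility, data envelopment analysis, free disposal hull, frontier estimation, jackknife, minimax risk, Pareto maxima.

## 1. Introduction

The free disposal hull of Deprins, Simar and Tulkens (1984) is the smallest monotone set containing the data. Its error is always of one sign, so it is natural to move it outward. Hall and Park (2002) did this in two dimensions, by translating an interpolated hull into the data and averaging the errors made in re-estimating it. They proved that the corrected estimator has a centred limit distribution at a continuously differentiable boundary with positive slope, and they found substantial gains in simulations. Other corrections are based on the limit law of Park, Simar and Weiner (2000), or on order statistics; see Bădin and Simar (2009) and Daouia, Florens and Simar (2010). For the different problem of correcting integrals of the hull, see Kneip, Simar and Wilson (2015) and Reiß and Selk (2017).

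The attraction of the FDH, however, is that it needs no assumption beyond monotonicity. A user who accepts no other assumption will ask two questions. Can a correction be guaranteed to help, whatever the boundary? And how far can it reduce the worst-case error? Convergence rates answer neither question, since the FDH already attains the optimal rate $n^{-1/d}$ [Korostelev, Simar and Tsybakov (1995b)]. Here $d$ counts inputs and outputs together. An asymptotically efficient estimator is known for Hausdorff loss in the plane [Korostelev, Simar and Tsybakov (1995a)], but that loss sees only the largest local error. We answer both questions for integrated absolute error, with Poisson data whose intensity lies between fixed multiples of $n$.

The answer to the first question changes between three and four dimensions. A simple correction, introduced in Section 2, improves on the FDH in every dimension. For $d=2,3$ the improvement is at least a fixed proportion of the risk, uniformly over monotone boundaries, apart from a term $n^{-1}(\log n)^{d-1}$. For $d\ge4$ no estimator has such a guarantee, even apart from a term $o(n^{-1/d})$. The positive result rests on an inequality for Pareto maxima. In a uniform Poisson sample from a monotone set in two or three dimensions, the expected number of undominated points is at most a constant times the expected number of points dominated exactly once, plus a logarithmic term.

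The answer to the second question is a factor of order $d$, once $n$ exceeds both $C^d$ and $d^{d/2}$. In terms of the sample size needed for a given small error, this is a factor $d^d$, up to a constant raised to the power $d$. The estimator is constructed in Section 3.

The closest earlier work on the second question is that of Kunsch (2019), who studied $L^1$ approximation of monotone functions from $n$ evaluations. He gave the lower and upper bounds $n^{-1/d}/(6d)$ and $d\,n^{-1/d}$. He also gave a Haar method, adapted from Bshouty and Tamon (1996), which improves the upper bound for errors larger than about $d^{-1/2}$. We borrow their idea of controlling high-order coefficients by coordinatewise variation, and apply it inside small cells. A factor of order $d$ also separates inscribed from unrestricted polytopal approximation of a ball [Ludwig, Schütt and Werner (2006)].

The theorems, including one for concave boundaries, are stated in Section 4 and proved in Section 5.

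## 2. Correction by a fraction of a spacing

### 2.1. Model and basic estimator

Let $d\ge2$, and interpret inequalities between vectors coordinatewise. A set $S\subset[0,1]^d$ is a *lower set* if $z\in S$ and $0\le w\le z$ imply $w\in S$. Let $\mathcal S$ be the class of closed lower sets. Writing $z=(x,y)$ with $y$ scalar, the boundary function is $g(x)=\max\{y:(x,y)\in S\}$, taken to be zero if there is no such $y$. It is nonincreasing; reflecting the inputs gives the usual increasing production frontier.

We observe a Poisson process $\mathcal P=\{Z_i\}=\{(X_i,Y_i)\}$ with intensity $n\lambda 1_S$. The unknown function $\lambda$ belongs to the class $\Lambda_B$ of measurable functions with $1\le\lambda\le B$. The risk of an estimator $S^*$ is $E|S^*\triangle S|$, where $|\cdot|$ denotes volume.

The FDH is $\hat S=\bigcup_i[0,Z_i]$. Its boundary function $\hat g(x)$ is the largest $Y_i$ with $X_i\ge x$. Let $\hat g_2(x)$ be the second largest. Each is set to zero if it does not exist.

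The number of observations dominating $z$ is Poisson with mean $\Phi(z)=n\int_{S\cap[z,\infty)}\lambda$. The risk of the FDH, and the expected volume dominated by exactly one observation, are therefore

$$
R=R_n(S,\lambda)=\int_S e^{-\Phi},\qquad D=D_n(S,\lambda)=E\int(\hat g-\hat g_2)=\int_S\Phi e^{-\Phi}. \tag{2.1}
$$

### 2.2. Damped jackknife

Define

$$
\check g=\hat g+\kappa(\hat g-\hat g_2),\qquad \kappa=1/(5B), \tag{2.2}
$$

and let $\check S$ be the part of the cube below $\check g$. With $\kappa=1$ this would be the endpoint estimator of Robson and Whitlock (1964), applied at each $x$. It requires neither a bandwidth nor the value of $n$.

We shall show that the correction gains a multiple of $D$. The main issue is then whether $D$ is comparable with $R$. It is not when most of the error lies in tiny, mutually incomparable bumps, each unlikely to contain any data. Such bumps must sit in the inner corners of the rest of $S$. In three dimensions a union of $N$ boxes anchored at the origin has only $O(N)$ inner corners, but in four dimensions it can have of order $N^2$. These counts are well known; see Miller and Sturmfels (2005). They are the source of the threshold in Theorem 4.2.

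### 2.3. Concave boundaries

When $g$ is also concave, the usual estimator is that of data envelopment analysis (DEA),

$$
\bar g(x)=\sup\Big\{\sum_i\alpha_iY_i:\ \sum_i\alpha_iX_i\ge x,\ \sum_i\alpha_i=1,\ \alpha_i\ge0\Big\}.
$$

Let $\bar g_{-i}$ be its version computed without the $i$th observation. The analogue of (2.2) is

$$
\bar g_{\rm bc}=\bar g+\frac1{5d}\sum_i(\bar g-\bar g_{-i}). \tag{2.3}
$$

## 3. Many dimensions: Correction cell by cell

Our second method fits a set from a fixed finite family inside each cell of a partition.

### 3.1. The family

Let $M_k$ average a function on $[0,1]$ over the dyadic intervals of length $2^{-k}$. Put $H_0=M_0$ and $H_j=M_j-M_{j-1}$ for $j\ge1$. On $L^2([0,1]^d)$ define the orthogonal projection

$$
\Pi=\sum_{j_1+\cdots+j_d\le d}H_{j_1}\otimes\cdots\otimes H_{j_d}.
$$

Its rank is at most $\binom{2d}{d}2^d\le8^d$.

For a box $Q$, let $\Pi_Q$ be the corresponding projection on $L^2(Q)$. Let $\mathcal A_Q$ consist of the sets $\{z\in Q:p(z)\ge\frac12\}$, with $p$ in the range of $\Pi_Q$. This family contains $\emptyset$ and $Q$. Its members are unions of the $2^{d^2}$ congruent subboxes of $Q$, and its Vapnik–Chervonenkis dimension is at most the rank of $\Pi$. By Sauer's lemma,

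$$
\log\#\mathcal A_Q\le8^d\log(2^{d^2}+1)\le32^d. \tag{3.1}
$$

### 3.2. The estimator

Divide $(0,1)$ into the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $\frac12$. Call a product $W=J_1\times\cdots\times J_d$ of these intervals a *tile*. Put

$$
\theta=256\,n^{-1/d},\qquad m_W=\lfloor |W|^{1/d}/\theta\rfloor .
$$

Divide each tile with $m_W\ge1$ into $m_W^d$ congruent cells, by cutting each side into $m_W$ equal parts. In each cell $Q$, let $\tilde A_Q$ maximize

$$
\#(\mathcal P\cap A)-\tfrac12n|A|,\qquad A\in\mathcal A_Q.
$$

This is the excess mass criterion of Hartigan (1987). The corrected estimator is

$$
\tilde S=\hat S\cup\bigcup_Q\tilde A_Q. \tag{3.2}
$$

Neither $\check S$ nor $\tilde S$ need be a lower set. Monotone rearrangement repairs this without increasing the loss; see Chernozhukov, Fernández-Val and Galichon (2009).

## 4. Theoretical properties

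### 4.1. Gains at every boundary

Our first result shows that the FDH is inadmissible.

**THEOREM 4.1.** *For all $d\ge2$, $n>0$, $S\in\mathcal S$, $\lambda\in\Lambda_B$ and $x\in[0,1]^{d-1}$,*

$$
E|\check g(x)-g(x)|\le E|\hat g(x)-g(x)|-\tfrac12\kappa\,E\{\hat g(x)-\hat g_2(x)\}.
$$

*Hence $E|\check S\triangle S|\le R-\frac12\kappa D$, which is strictly less than $R$ if $|S|>0$.*

The next result says when the gain can be a fixed proportion of $R$.

**THEOREM 4.2.** (a) *Let $d=2$ or $3$. There are $C_B,c_B>0$, depending only on $B$, such that for all $n\ge3$, $S\in\mathcal S$ and $\lambda\in\Lambda_B$,*

$$
R\le C_B\{D+n^{-1}(\log n)^{d-1}\}, \tag{4.1}
$$

$$
E|\check S\triangle S|\le(1-c_B)R+n^{-1}(\log n)^{d-1}. \tag{4.2}
$$

(b) *Let $d\ge4$ and $0\le\rho<1$, and suppose $\lambda\equiv1$ is known. There are $c,n_0>0$, depending only on $d$ and $\rho$, with the following property. For each $n\ge n_0$ and each estimator $S^*$, some $S\in\mathcal S$ satisfies*

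$$
E|S^*\triangle S|\ge\rho\,R_n(S,1)+c\,n^{-1/d}. \tag{4.3}
$$

Thus, for $d\ge2$, a risk bound $\rho R+o(n^{-1/d})$ with $\rho<1$ can hold uniformly over $\mathcal S$ if and only if $d\le3$. In particular, the obstruction in (b) occurs at the full minimax order.

When $\lambda\equiv1$, $nR$ is the expected number of undominated observations and $nD$ is the expected number dominated exactly once. So (4.1) is the inequality for Pareto maxima mentioned in Section 1.

### 4.2. Gains in the worst case

**THEOREM 4.3.** *There are absolute constants $c,C>0$ such that, for all $d\ge2$, $B\ge1$ and $n\ge C^d$,*

$$
c\,\frac{n^{-1/d}}{\sqrt d}\le\inf_{S^*}\sup_{S,\lambda}E|S^*\triangle S|\le\sup_{S,\lambda}E|\tilde S\triangle S|\le CB\,\frac{n^{-1/d}}{\sqrt d}, \tag{4.4}
$$

$$
c\min(1,\sqrt d\,n^{-1/d})\le\sup_{S,\lambda}R_n(S,\lambda)\le C\min(1,\sqrt d\,n^{-1/d}). \tag{4.5}
$$

*The suprema are over $\mathcal S\times\Lambda_B$, and the infimum is over all estimators.*

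Fix $B$, and let $\varepsilon\sqrt d$ be smaller than a suitable constant. To achieve maximal risk $\varepsilon$, the FDH needs $n^{1/d}$ of order $\sqrt d/\varepsilon$. The best estimator needs $n^{1/d}$ of order $1/(\varepsilon\sqrt d)$.

The constants produced by our proofs of Theorems 4.2 and 4.3 are poor. The theorems identify the threshold dimension and the order of the worst-case gain, but not the size of the gain in moderate samples.

### 4.3. Concave boundaries

Under concavity there is a proportional gain in each dimension, and it holds pointwise. For this result we let the process extend indefinitely downward, as in the planar model of Hall and Park (2002).

**THEOREM 4.4.** *Let $d\ge2$, and let $g:[0,1]^{d-1}\to\mathbb R$ be concave and nonincreasing. Let $\mathcal P$ have constant intensity $n>0$ on $\{(x,y):x\in[0,1]^{d-1},\ -\infty<y\le g(x)\}$. Then for every $x\in(0,1)^{d-1}$,*

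$$
E|\bar g_{\rm bc}(x)-g(x)|\le\Big(1-\frac1{10d^2}\Big)E|\bar g(x)-g(x)|<\infty .
$$

## 5. Technical details

Write $v(h)=\prod_ih_i$, and let $e_1,\dots,e_d$ be the coordinate vectors.

### 5.1. Proof of Theorem 4.1

**LEMMA 5.1.** *Suppose $w:(0,\Gamma)\to[0,\infty)$ satisfies $w(u')\le Bw(u)$ whenever $u\le u'$, and let $\kappa=1/(5B)$. Then*

$$
\int_0^\Gamma\{(1+\kappa)u-\Gamma\}_+\,w(u)\,du\le\frac\kappa4\int_0^\Gamma u\,w(u)\,du .
$$

*Proof.* Put $u_0=\Gamma/(1+\kappa)$ and $\omega=\sup_{u>u_0}w(u)$. The left side is at most $\frac12\omega(1+\kappa)\kappa^2u_0^2$. Since $w\ge\omega/B$ on $(0,u_0)$, the integral on the right is at least $\omega u_0^2/(2B)$. Finally, $B\kappa(1+\kappa)\le6/25<1/4$. ∎

Fix $x$. The $Y_i$ with $X_i\ge x$ form a Poisson process on $[0,g(x)]$ with intensity

$$
w(y)=n\int_{x'\ge x}\lambda(x',y)1_S(x',y)\,dx'.
$$

The sections of $S$ shrink as $y$ increases, so $w(y')\le Bw(y)$ for $y\le y'$.

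Put $U=\hat g(x)-\hat g_2(x)$ and $\Gamma=g(x)-\hat g_2(x)$. Then

$$
|\check g(x)-g(x)|=\{g(x)-\hat g(x)\}-\kappa U+2\{(1+\kappa)U-\Gamma\}_+ .
$$

The last term vanishes if $U=0$. Given $\hat g_2(x)=b$ and $U>0$, the density of $U$ on $(0,\Gamma)$ is proportional to $w(b+u)$. This remains true when there is just one point, so that $b=0$. By Lemma 5.1, the last term has expectation at most $\frac12\kappa EU$.

This proves the first assertion. Integrating over $x$ and using (2.1) gives the second. ∎

### 5.2. Proof of Theorem 4.2(a)

We begin with the corner count. It is known [see, for example, Dächert and Klamroth (2015)], and the proof is short.

**LEMMA 5.2.** *Let $d=2$ or $3$. If a finite lower set $A\subset\mathbb N_0^d$ has $N$ maximal elements, then its complement has at most $2N+1$ minimal elements.*

*Proof.* Add a rectangle $[0,a]\times[0,b]$ to a planar lower set. A newly minimal element of the complement lies outside the rectangle and has a lower neighbour inside it. So its first coordinate is $a+1$ or its second is $b+1$. An antichain meets each of these two lines at most once. Starting from the empty set and adding $N$ rectangles, at most $2N+1$ points are therefore ever minimal. This settles $d=2$.

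For $d=3$, add the projections of the $N$ maximal boxes in order of decreasing height. Every horizontal section $A_k$ appears during this process. If $(p,k)$ is minimal outside $A$, then $p$ is minimal outside $A_k$, and $k$ is the least index with $p\notin A_k$. Thus $p$ determines $k$, and there are at most $2N+1$ possible values of $p$. ∎

Suppose first that $\lambda\equiv1$. Dilate the cube to $[0,L]^d$, with $L=n^{1/d}$, so that the intensity is one. In Steps 1–4, $R$ and $D$ refer to this scale, and so are $n$ times their original values. We write $\phi(q)=|S\cap[q,\infty)|$, and $C$ denotes absolute constants.

*Step 1: Corners of a given shape.* For $h\in(0,\infty)^d$ define

$$
\mathcal C_h^+=\{q\in\hat S:\ q+h_ie_i\notin\hat S\text{ for all }i\},
$$

$$
\mathcal C_h^-=\{q\in[0,\infty)^d\setminus\hat S:\ \text{for each }i,\ q_i<h_i\text{ or }q-h_ie_i\in\hat S\}.
$$

For $u\in[0,h)$, apply Lemma 5.2 to the set of $k\in\mathbb N_0^d$ with $(u_i+k_ih_i)_i\in\hat S$. Integrating over $u$ gives

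$$
|\mathcal C_h^-|\le2|\mathcal C_h^+|+v(h). \tag{5.1}
$$

A point $q\in S$ lies in $\mathcal C_h^+$ exactly when $[q,q+h)$ contains an observation and the rest of $[q,\infty)$ contains none. Hence

$$
P(q\in\mathcal C_h^+)=e^{-\phi(q)}\big(e^{|S\cap[q,q+h)|}-1\big). \tag{5.2}
$$

*Step 2: Small $h$.* Let $a_i(q)$ be the $(d-1)$-dimensional volume of $\{z\in S:z\ge q,\ z_i=q_i\}$, and put $a=\prod_ia_i$. For $q\ge h$, the slabs

$$
\{z\in S:\ q_i-h_i\le z_i<q_i,\ z_j\ge q_j\text{ for }j\ne i\},\qquad 1\le i\le d,
$$

are disjoint from one another and from $[q,\infty)$. The $i$th has volume at least $h_ia_i(q)$. Therefore

$$
P(q\in\mathcal C_h^-)\ge e^{-\phi(q)}\prod_i\big(1-e^{-h_ia_i(q)}\big).
$$

Also, (5.2) gives $E|\mathcal C_h^+|\le(e^{v(h)}-1)R$. Take expectations in (5.1), divide by $v(h)$ and let $h\to0$. Fatou's lemma yields

$$
\int_Sa\,e^{-\phi}\le2R+1. \tag{5.3}
$$

*Step 3: An upper bound for outer corners of unit volume.* On $\{h:v(h)=1\}$ use the measure $\mu(dh)=d\log h_1\cdots d\log h_{d-1}$. By the formula for the volume of a simplex,

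$$
\mu\{h:h>u\}=\frac{\log_+^{d-1}\{1/v(u)\}}{(d-1)!}\le C\,v(u)^{-1/(2d)}. \tag{5.4}
$$

Every section of $S\cap[q,\infty)$ perpendicular to $e_i$ has volume at most $a_i(q)$. Hence, if $\phi(q)>0$,

$$
\int_{S\cap[q,\infty)}(z_i-q_i)^{-1/2}\,dz\le a_i\int_0^{\phi/a_i}t^{-1/2}\,dt=2(a_i\phi)^{1/2}.
$$

Fubini's theorem, (5.4) and Hölder's inequality now give

$$
\int|S\cap[q,q+h)|\,\mu(dh)\le C\int_{S\cap[q,\infty)}v(z-q)^{-1/(2d)}\,dz\le C\,\phi(q)^{1/2}a(q)^{1/(2d)}.
$$

Insert this in (5.2), using $e^s-1\le2s$ for $0\le s\le1$. By the Cauchy–Schwarz inequality, the bound $a^{1/d}\le1+a$ and (5.3),

$$
\int E|\mathcal C_h^+|\,\mu(dh)\le C\int_S\phi^{1/2}a^{1/(2d)}e^{-\phi}\le C\,D^{1/2}(3R+1)^{1/2}. \tag{5.5}
$$

*Step 4: A lower bound for inner corners of unit volume.* For $q\in[0,L]^d\setminus\hat S$, define

$$
\ell_i(q)=\sup\{t\in[0,q_i]:q-te_i\notin\hat S\}.
$$

Let $G$ be the set of such $q$ with $v(\ell(q))\le e^{-1}$. Put $\mathcal H=\{h:v(h)=1,\ \max_ih_i\le eL\}$, so that $\mu(\mathcal H)=(d+\log n)^{d-1}/(d-1)!$.

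For $q\in G$, choose $u\ge\ell(q)$ with $\max_iu_i\le L$ and $v(u)=e^{-1}$. Every $h>u$ with $v(h)=1$ belongs to $\mathcal H$ and satisfies $q\in\mathcal C_h^-$. By the identity in (5.4),

$$
|G|\le(d-1)!\int_{\mathcal H}|\mathcal C_h^-|\,\mu(dh). \tag{5.6}
$$

Next put $\psi(z)=|[0,z]\setminus\hat S|$, $c_0=2^{-d^2}e^{-1}$ and $F=\{z\in S\setminus\hat S:\psi(z)\le c_0\}$. By Fubini's theorem, $E\int_S\psi=E\int_{S\setminus\hat S}\phi=D$. Markov's inequality gives

$$
R\le E|F|+D/c_0. \tag{5.7}
$$

We claim that $|F|\le C|G|$. Take $z\in F$ with positive coordinates, and let

$$
\beta=\sup\{v(z-w):0\le w\le z,\ w\notin\hat S\}.
$$

Since $\hat S$ is a closed lower set, $0<\beta\le\psi(z)\le c_0$. Choose an admissible $w$ for which $r=z-w$ has $v(r)\ge\beta/2$.

Let $q\in[w,w+r/2]$, so that $q\notin\hat S$. If $0\le t\le q_i$ and $q-te_i\notin\hat S$, then

$$
\beta\ge v(z-q+te_i)\ge2^{1-d}\,t\,v(r)/r_i,
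$$

and so $t\le2^dr_i$. Hence $v(\ell(q))\le2^{d^2}v(r)\le e^{-1}$, which means that $q\in G$.

Almost every $z\in F$ thus lies in an axis-parallel box of which $G$ occupies a proportion at least $2^{-d}$. The maximal operator over such boxes is bounded on $L^2(\mathbb R^d)$ [Jessen, Marcinkiewicz and Zygmund (1935)]. Applying it to $1_G$ proves the claim.

Combining the claim with (5.7), (5.6), (5.1) and (5.5), we obtain

$$
R\le CD+C\{D(R+1)\}^{1/2}+C(\log n)^{d-1}.
$$

The middle term is at most $\frac12(R+1)+C'D$. Absorbing $\frac12R$ and returning to the original scale proves (4.1) for $\lambda\equiv1$.

*Step 5: General intensity.* On the original scale, with $\phi$ defined as before, $n\phi\le\Phi\le Bn\phi$. Splitting $S$ according to whether $\Phi>1$ gives

$$
R_n(S,\lambda)\le D_n(S,\lambda)+|\{z\in S:n\phi(z)\le1\}|\le D_n(S,\lambda)+e^BR_{Bn}(S,1).
$$

Moreover, $D_{Bn}(S,1)=\int_SBn\phi\,e^{-Bn\phi}\le BD_n(S,\lambda)$. The case already proved, with $Bn$ in place of $n$, now gives (4.1). Result (4.2) follows from (4.1) and Theorem 4.1. ∎

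### 5.3. Proof of Theorem 4.2(b)

We use the following form of Assouad's argument.

**LEMMA 5.3.** *Let $\lambda\equiv1$. Divide $[0,1]^d$ into $M^d$ equal closed cubes, and put $m=n/M^d$. Let $A\in\mathcal S$ be a union of these cubes. Let $\mathcal T$ be a family of other cubes, of total volume $\tau$, such that $A\cup Q\in\mathcal S$ for each $Q\in\mathcal T$. Form $S$ by adding each member of $\mathcal T$ to $A$ independently with probability $\frac12$. Then every estimator has average risk at least $\frac12e^{-m}\tau$.*

*Proof.* Fix $Q\in\mathcal T$, an interior point $z$ of $Q$, and the choices for the other cubes. Let $P_1$ and $P_0$ be the laws of the data with and without $Q$. Under $P_1$ the cube is empty with probability $e^{-m}$, and on that event the data have law $P_0$. Thus $P_0(z\in S^*)+P_1(z\notin S^*)\ge e^{-m}$. Now average, and integrate over $z$. ∎

Take $M=KN$ with $N\ge2$. Group the cubes into $K^d$ blocks, indexed by $k\in\{0,\dots,K-1\}^d$. Within a block, index the cubes by $j\in\{0,\dots,N-1\}^d$. Call a block *full* if $\sum_ik_i<K-1$, and *critical* if $\sum_ik_i=K-1$. There are

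$$
J=\binom{K+d-2}{d-1}\ge\frac{K^{d-1}}{(d-1)!}
$$

critical blocks.

Let $A$ consist of the full blocks, together with those cubes of the critical blocks for which

$$
j_1+j_2\le N-2\quad\text{or}\quad j_3+j_4\le N-2 .
$$

This is a lower set. Let $\mathcal T$ consist of the cubes of the critical blocks for which

$$
j_1+j_2=j_3+j_4=N-1,\qquad j_i=0\ \text{ for }i>4 .
$$

These cubes are minimal outside $A$, so Lemma 5.3 applies with $n\tau=mJN^2$.

We next bound the error of the FDH on $A$. Assume $m\le1\le mN^d$. Consider a box in $A$ whose expected number of observations is $\nu\le N^d$. The expected volume of the part not dominated by its own observations, multiplied by $n$, is

$$
\nu\int_{[0,1]^d}e^{-\nu v(u)}\,du=\int_0^\nu\frac{\log^{d-1}(\nu/s)}{(d-1)!}\,e^{-s}\,ds\le C_d(\log N)^{d-1}. \tag{5.8}
$$

In each critical block, $A$ is a union of $2(N-1)$ boxes, up to a null set. Critical blocks therefore contribute at most $2C_dJN(\log N)^{d-1}$ to $nR_n(A,1)$.

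For each $r\ge1$ there are at most $J$ full blocks with $\sum_ik_i=K-1-r$. Such a block is dominated entirely by any observation in one of the $\lfloor(r-1)/d\rfloor$ full blocks $k+s(1,\dots,1)$, $s\ge1$. By independence, its contribution is at most $e^{-\lfloor(r-1)/d\rfloor}$ times the bound (5.8). Summing over $r$ and adding the critical blocks gives

$$
R_n(A,1)\le\eta\tau,\qquad \eta=\frac{C_d'(\log N)^{d-1}}{mN}.
$$

Adding cubes to $A$ cannot increase the error of the FDH within $A$. So the average of $R_n(S,1)$ over the random set of Lemma 5.3 is at most $(\frac12+\eta)\tau$. The average of $E|S^*\triangle S|-\rho R_n(S,1)$ is therefore at least

$$
\{\tfrac12(e^{-m}-\rho)-\eta\}\,\tau. \tag{5.9}
$$

Choose $\delta\in(0,1]$ with $e^{-\delta}>\rho$. Then fix $N$ so large that $\delta N^d\ge2$ and that $\eta\le\frac14(e^{-\delta}-\rho)$ whenever $m\ge\delta/2$. Finally, take $K=\lceil(n/\delta)^{1/d}/N\rceil$. For large $n$ we have $\delta/2\le m\le\delta$, and

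$$
\tau\ge\frac{N^{2-d}}{(d-1)!\,K}\ge c'n^{-1/d}.
$$

Now (4.3) follows from (5.9). ∎

### 5.4. Proof of Theorem 4.3

Put $f=1_S$. For $z_{-i}\in[0,1]^{d-1}$, let $g_i(z_{-i})=\int_0^1f\,dz_i$. This is the position at which the line in direction $e_i$ leaves $S$. Let $\sigma_i$ be the image of Lebesgue measure under the map taking $z_{-i}$ to that exit point. For a box $Q$ with sides $h_1,\dots,h_d$ and interior $Q^\circ$, define

$$
V(Q)=\sum_ih_i\,\sigma_i(Q^\circ).
$$

Note that $V(Q)\le d|Q|$.

*Step 1: Approximation in one cell.* We claim that

$$
\|f-\Pi_Qf\|^2_{L^2(Q)}\le\frac{V(Q)}{2d}. \tag{5.10}
$$

By scaling we may take $Q$ to be the unit cube. Write $f_j=(H_{j_1}\otimes\cdots\otimes H_{j_d})f$, and let $M_k^{(i)}$ denote $M_k$ acting on the $i$th coordinate. By orthogonality,

$$
\|f-\Pi f\|^2\le\frac1d\sum_j(j_1+\cdots+j_d)\|f_j\|^2=\frac1d\sum_{i=1}^d\sum_{k\ge0}\|f-M_k^{(i)}f\|^2 .
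$$

On a line in direction $e_i$, $f$ has at most one jump. The squared error of $M_k^{(i)}$ on that line is zero if there is no interior jump, and at most $2^{-k}/4$ otherwise. Summing over $k$ proves (5.10).

*Step 2: Estimation in one cell.* Put $S_Q=S\cap Q$. The set $\tilde A_Q$ minimizes

$$
\Xi(A)=\#\{\mathcal P\cap(S_Q\setminus A)\}-\tfrac12n|S_Q\setminus A|+\tfrac12n|A\setminus S_Q| .
$$

For fixed $A$ we have $E\,\Xi(A)\le Bn|A\triangle S_Q|$. Since $\frac12-e^{-1}>\frac18$, we also have $Ee^{-\Xi(A)}\le e^{-n|A\triangle S_Q|/8}$. Consequently,

$$
E\exp\{\tfrac18n|\tilde A_Q\triangle S_Q|-\Xi(\tilde A_Q)\}\le\#\mathcal A_Q .
$$

Apply Jensen's inequality, and compare $\tilde A_Q$ with $A=\{\Pi_Qf\ge\frac12\}$, which satisfies $|A\triangle S_Q|\le4\|f-\Pi_Qf\|^2$. By (3.1) and (5.10),

$$
E|\tilde A_Q\triangle S_Q|\le\frac{16B\,V(Q)}{d}+\frac{8\cdot32^d}{n}. \tag{5.11}
$$

*Step 3: One tile.* Let $m_W\ge1$. The cells of $W$ fall into at most $d\,m_W^{d-1}$ chains parallel to its main diagonal. Along each chain there are first cells contained in $S$, then at most one other cell meeting $S$ in positive volume, and then cells meeting $S$ in a null set.

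Cells of the last kind contain no data and contribute no error. Now consider a cell contained in $S$ and followed in its chain by $r$ other such cells. It lies in $\hat S$ unless those $r$ cells are all empty. Each cell has volume at least $\theta^d\ge1/n$, so this event has probability at most $e^{-r}$. It is also independent of the data in the cell itself.

Taking the union with $\hat S$ never increases the error, and $\sum_{Q\subset W}V(Q)\le V(W)/m_W$. Also, $8(1+\sum_{r\ge0}e^{-r})<21$. By (5.11), the expected error of $\tilde S$ in $W$ is at most

$$
\frac{16B\,V(W)}{d\,m_W}+\frac{21d\,m_W^{d-1}32^d}{n}\le\frac{32B\theta}{d}\,|W|^{-1/d}V(W)+21d\,8^{-d}\theta\,|W|^{1-1/d}. \tag{5.12}
$$

*Step 4: Summing over tiles.* The intervals $J$ of Section 3.2 satisfy $\sum_J|J|^{1/2}<4$ and $\sum_J|J|^{1/4}<9$. Put $b=18^4$, and call a tile *small* if $|W|<b^{-d}$. Since $1-1/d\ge\frac12$,

$$
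\sum_W|W|^{1-1/d}\le4^d,\qquad\sum_{W\text{ small}}|W|^{1-1/d}\le b^{-d/4}9^d=2^{-d}. \tag{5.13}
$$

Furthermore, $|J|\le2t(1-t)$ for $t\in J$. Hence

$$
\sum_WV(W)\le2\sum_i\int g_i(1-g_i)=2\int_{[0,1]^d}f(z)\sum_i(1-2z_i)\,dz\le\sqrt{d/3}.
$$

The last inequality holds because $0\le f\le1$, while $\sum_i(1-2z_i)$ has mean zero and variance $d/3$. Using $V(W)\le d|W|$ on the small tiles, we obtain

$$
\sum_W|W|^{-1/d}V(W)\le b\sqrt d+d\,2^{-d}. \tag{5.14}
$$

If $n\ge(256b)^d$, every tile with $m_W=0$ is small and has $|W|\le\theta|W|^{1-1/d}$. These tiles have total volume at most $2^{-d}\theta$. By (5.12)–(5.14),

$$
E|\tilde S\triangle S|\le\theta\{32B(b\,d^{-1/2}+2^{-d})+(21d+1)2^{-d}\}.
$$

This proves the upper bound in (4.4).

*Step 5: The minimax lower bound.* Take $M=\lceil n^{1/d}\rceil\le2n^{1/d}$ in Lemma 5.3. The sum of the indices of a uniformly chosen cube has variance at most $dM^2/12$. With probability at least $11/12$ it lies within $M\sqrt d$ of its mean, and that range contains at most $3M\sqrt d$ integers. So some value of the sum has probability at least $1/(4M\sqrt d)$.

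Let $\mathcal T$ be the cubes with that sum, and $A$ the union of those with a smaller sum. Since $m\le1$, Lemma 5.3 gives the lower bound in (4.4).

*Step 6: The FDH.* It is enough to take $\lambda\equiv1$, since this maximizes $R$. Again write $\phi(z)=|S\cap[z,\infty)|$.

For the lower bound, take $S=\{z:\sum_iz_i\le d/2\}$ and $t=(d!/n)^{1/d}\ge(d/e)n^{-1/d}$. On the slab $0\le d/2-\sum_iz_i\le t$ we have $n\phi\le nt^d/d!=1$. A sum of $d$ independent uniform variables has a symmetric unimodal density with variance $d/12$. The slab therefore has volume at least $\frac13\min(1,t/\sqrt d)$, and the lower bound in (4.5) follows from (2.1).

For the upper bound we show that, for all $S\in\mathcal S$ and $t>0$,

$$
|\{z\in S:\phi(z)<t^d\}|\le(2b+1)\,t\sqrt d. \tag{5.15}
$$

We may assume $2bt\sqrt d\le1$. Let $z$ belong to the set on the left and to a tile $W$ with side vector $h$. Put $s=t|W|^{-1/d}$. Then $z+sh\notin S$, because $[z,z+sh]$ has volume $t^d$. Moving one coordinate at a time shows that such points occupy volume at most $sd|W|$ in $W$. By (5.13), the small tiles contribute at most $td\,2^{-d}\le t$.

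If $W$ is not small, then $z+sh\le T(z)$, where $T(z)_i=z_i+\gamma z_i(1-z_i)$ and $\gamma=2bt$. The map $T$ is a bijection of the cube, with Jacobian $\mathcal J=\prod_i\{1+\gamma(1-2z_i)\}$. Since $\gamma^2d\le1$,

$$
|\{z\in S:T(z)\notin S\}|=\int(f\circ T)(\mathcal J-1)\le\{(1+\gamma^2/3)^d-1\}^{1/2}\le\gamma\sqrt d .
$$

This proves (5.15). Finally, if $\xi$ is a standard exponential variable, then

$$
R=E|\{z\in S:\phi(z)<\xi/n\}|\le(2b+1)\sqrt d\,n^{-1/d}E\xi^{1/d}.
$$

Since $E\xi^{1/d}\le1$ and $R\le1$, this completes the proof of (4.5). ∎

### 5.5. Proof of Theorem 4.4

Fix $x$ and suppress it from the notation for estimators. Put $T=g(x)-\bar g\ge0$, $\Delta_i=\bar g-\bar g_{-i}$ and $\Delta=\sum_i\Delta_i$.

Only finitely many $Y_i$ exceed any given level, so the supremum defining $\bar g$ is attained. It is a linear programme with $d$ constraints besides nonnegativity, and has an optimal solution supported on a set $\mathcal B$ of at most $d$ observations. Thus $\Delta_i=0$ for $i\notin\mathcal B$. Both $T$ and each $\Delta_i$ are bounded by the distance from $g(x)$ to the second largest $Y_j$ with $X_j\ge x$. That distance is integrable.

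*Step 1: The gain is a multiple of $E\Delta$.* We have

$$
|\bar g_{\rm bc}-g(x)|=T-\frac{\Delta}{5d}+2\Big(\frac{\Delta}{5d}-T\Big)_+\le T-\frac{\Delta}{5d}+\frac2d\sum_i\Big(\frac{\Delta_i}{5}-T\Big)_+ . \tag{5.16}
$$

By the Mecke formula, the expectation of a sum over observations may be computed by adding a point $(x',y)$ to $\mathcal P$ and integrating over its position. For fixed $\mathcal P$ and $x'\in(0,1)^{d-1}$, let $u(y)$ be the resulting increase in $\bar g$. This function is convex and nondecreasing, and it vanishes for all sufficiently negative $y$.

Put $\Gamma=u(g(x'))$. The estimator stays below $g(x)$ even when $y=g(x')$. So the error remaining after $(x',y)$ is added is at least $\Gamma-u(y)$. Where $u>0$ its inverse is concave, so $dy=w(u)\,du$ with $w$ nonincreasing. Lemma 5.1, with $B=1$, gives

$$
E\sum_i(\Delta_i/5-T)_+\le E\Delta/20.
$$

By (5.16),

$$
E|\bar g_{\rm bc}-g(x)|\le ET-\frac{E\Delta}{10d}. \tag{5.17}
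$$

*Step 2: $E\Delta\ge ET/d$.* Give the observations independent uniform marks. For $0<p<1$, let $T_p$ be the error when only observations with marks at most $p$ are used.

The support is convex, so the contraction with centre $(x,g(x))$ and ratio $p^{1/d}$ maps it into itself. The observations in the image, mapped back, form a Poisson process of intensity $np$ on the support. Discarding observations cannot reduce the error, and so $ET\le p^{1/d}ET_p$. Therefore

$$
ET_p-ET\ge(p^{-1/d}-1)ET\ge(1-p)ET/d .
$$

On the other hand, $T_p=T$ unless some member of $\mathcal B$ is discarded. Let $\bar g_{p,-i}$ be computed from the retained observations other than the $i$th. Given $\mathcal P$, it is independent of the $i$th mark. Hence

$$
ET_p-ET\le(1-p)\,E\sum_{i\in\mathcal B}(\bar g-\bar g_{p,-i}).
$$

As $p\uparrow1$, the last sum decreases to $\Delta$. It is integrable at $p=\frac12$, by the bound at the start of the proof applied to the retained observations. Dominated convergence gives $E\Delta\ge ET/d$, and the theorem follows from (5.17). ∎
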